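\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[section]

\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\Multi}{\textsc{Multi}}
\newcommand{\Fam}{\mathit{Fam}}

\title{Sharp Thresholds for Deciding Uniqueness of\\ Nash Equilibria in Structured Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical games describe the interaction of many agents through small local payoff tables. Blum, Shelton and Koller proved that it is NP-hard to decide whether such a game has more than one Nash equilibrium, for family size $d\ge5$ and $k\ge2$ actions per agent. This paper determines the complexity of the problem for every fixed $d$ and $k\ge2$. It is polynomial for $d\le2$, NP-complete for $(d,k)=(3,2)$, and complete for the existential theory of the reals in all other cases. We also show that hardness does not require cycles in the graph. The problem is NP-complete for two-action games on trees of maximum degree three, and for three-action polymatrix games on paths, even with integer payoffs bounded by a constant. Counting equilibria is \#P-hard in both classes. These bounds cannot be lowered unless $\mathrm{P}=\mathrm{NP}$: with two actions and maximum degree two, uniqueness can be decided in polynomial time.
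\end{abstract}

\section{Introduction}
Multi-agent models in artificial intelligence often contain a large number of agents, each of whom cares about only a few of the others. Structured representations such as \emph{graphical games} \citep{KLS01} and \emph{multi-agent influence diagrams (MAIDs)} \citep{KM01} record this locality in a graph, and so avoid payoff tables of exponential size.

The usual prediction of behavior in such a model is a Nash equilibrium. One always exists \citep{Nash51}, but there may be many. Having computed an equilibrium, we would therefore like to know whether it is the only one.

\citet{BSK06} (BSK below) showed that this question is hard even when all local tables are small. Deciding whether a graphical game has a second equilibrium is NP-hard for any constant bounds $d\ge5$ on the family size and $k\ge2$ on the number of actions. Their theorem leaves three matters unsettled. It does not cover smaller families. It comes without a matching upper bound, and membership in NP is not automatic, since equilibria can be irrational. Finally, its graphs inherit the connectivity of a 3SAT formula, so it says nothing about trees, where one would most expect graphical structure to help.

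Later work bears on these matters without resolving them. \citet{GMVY15} proved the problem complete for the existential theory of the reals, \ER, in three-agent games, but there the number of actions grows with the input. On acyclic graphs with a constant number of actions, the strongest hardness results we know of concern finding one equilibrium, which is PPAD-hard with twenty actions on trees and four hundred on paths \citep{DFS20}. For two-action trees, \citet{EGG06} showed that the standard dynamic program can need exponential time, which is a bound on one type of algorithm.

In this paper, we classify the problem of BSK for all $d$ and $k$. Throughout their range it is \ER-complete, and this is already so for $(d,k)=(4,2)$ and $(3,3)$. The single pair $(3,2)$ is NP-complete, and smaller families are easy. We then show that, on trees, NP-hardness begins at the same two pairs $(4,2)$ and $(3,3)$. To our knowledge, this is the first NP-hardness result for uniqueness on trees with any constant number of actions.

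\subsection{Outline and Guide to Background Material}
Sections~\ref{sec:gt} and~\ref{sec:rep} define the games that we use. Section~\ref{sec:cplex} states the classification, the hardness theorems and their consequences; the reductions are given in Appendices~\ref{app:tree}--\ref{app:np}. Section~\ref{sec:struct} proves the upper bounds. Section~\ref{sec:disc} discusses related work and the cases that remain open, and Appendix~\ref{app:not} collects notation. For background on \ER{} we refer to the compendium of \citet{SCM24}.

\section{Game Theory}
\label{sec:gt}
A game has a finite set $N$ of agents. Agent $n$ has a finite action set $A_n$ and a payoff function $G_n$ on action profiles. A \emph{mixed strategy} $\sigma_n$ is a distribution over $A_n$, and its \emph{support} is the set of actions of positive probability. Agents randomize independently. A profile $\sigma$ is a \emph{Nash equilibrium} if every action in the support of each $\sigma_n$ maximizes $n$'s expected payoff against the other strategies. All equilibria in this paper are exact.

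Suppose every agent has the two actions $0$ and $1$. Let $x_n$ be the probability that $n$ plays $1$, and let $\Delta_n(x)$ be its expected payoff from $1$ minus its expected payoff from $0$. This \emph{advantage} is a multilinear polynomial in the probabilities of the other agents, and every such polynomial arises from some payoff function. A point $x\in[0,1]^N$ is an equilibrium exactly when, for all $n$,
\begin{equation}\label{eq:ne}
x_n>0\ \Rightarrow\ \Delta_n(x)\ge0,
\qquad
x_n<1\ \Rightarrow\ \Delta_n(x)\le0 .
\end{equation}

\section{Structured Game Representations}
\label{sec:rep}
\subsection{Graphical Games}
We use the directed model of BSK. The agents are the vertices of a directed graph, and the \emph{family} $\Fam_n$ consists of $n$ and its parents. The payoff $G_n$ depends only on the actions in $\Fam_n$, and is given as a table of rationals written in binary.

The \emph{skeleton} is the simple undirected graph in which two agents are adjacent if either is a parent of the other. Words such as tree, path and degree refer to the skeleton, so neighbors in a tree may influence each other in both directions. A game of maximum degree $\delta$ has family size at most $\delta+1$, and is also a game of degree $\delta$ in the undirected model of \citet{KLS01}. A game is \emph{polymatrix} if each $G_n$ is a sum of terms, each involving $n$ and at most one parent.

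\subsection{Multi-Agent Influence Diagrams}
We need only MAIDs of a simple kind. Each agent owns one decision node without parents, so its decision rule is a mixed strategy. Its payoff is the sum of several utility nodes, each a function of some decision nodes, which are its parents. The family of a node is again the node together with its parents.

\section{Computational Complexity}
\label{sec:cplex}
Let $\Multi(d,k)$ be the problem of deciding whether a graphical game with family size at most $d$ and at most $k$ actions per agent has more than one equilibrium. The class \ER{} consists of the problems that reduce in polynomial time to deciding existential sentences over the ordered field of real numbers. It contains NP, and is not known to equal it.

\begin{theorem}\label{thm:main}
For fixed $d\ge1$ and $k\ge2$, the complexity of $\Multi(d,k)$ is as follows.
\begin{center}\upshape
\begin{tabular}{|l|c|c|}
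\hline
 & all graphs & forests\\ \hline
$d\le2$ & in P & in P\\
$d=3,\ k=2$ & NP-complete & in P\\
$d\ge4,\ k=2$ & \ER-complete & NP-complete\\
$d\ge3,\ k\ge3$ & \ER-complete & NP-hard, even on paths\\ \hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
The existence of two distinct equilibria is an existential sentence of polynomial length, so the problem is always in \ER. The other upper bounds are Theorems~\ref{thm:two}, \ref{thm:three} and~\ref{thm:forestnp}. The lower bounds are Theorems~\ref{thm:tree}, \ref{thm:er} and~\ref{thm:np}.
\end{proof}

Our principal reduction is the one for trees and paths. An instance of \textsc{Subset Sum} consists of positive integers $\alpha_1,\dots,\alpha_\nu$ and an integer $\tau$ with $0<\tau<\sum_i\alpha_i$. A solution is a set of indices whose $\alpha_i$ sum to $\tau$. Deciding whether one exists is NP-complete \citep{Karp72}.

\begin{theorem}\label{thm:tree}
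From a \textsc{Subset Sum} instance with $K$ solutions, one can construct in polynomial time
\begin{enumerate}
\item[(a)] a two-action polymatrix game on a tree of maximum degree three and pathwidth at most two, and
\item[(b)] a three-action polymatrix game on a path,
\end{enumerate}
each having exactly $K+1$ equilibria. All payoffs are integers of absolute value at most $27$, and one equilibrium of each game can be computed in polynomial time.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

The game carries two real numbers in opposite directions along one path. A running sum of items moves forward, and a control signal moves backward. An item can be left out of the sum only when the signal is at its maximum, and the signal can reach its maximum only when the sum equals the target. Thus either all items are present, or those present form a solution. Most of the proof is devoted to excluding equilibria in which the transmission of one of the two numbers breaks down.

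\begin{theorem}\label{thm:er}
$\Multi(4,2)$ is \ER-hard, even on graphs of maximum degree three. $\Multi(3,3)$ is \ER-hard.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:er}.
\end{proof}

\begin{theorem}\label{thm:np}
$\Multi(3,2)$ is NP-hard, even for polymatrix games.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:np}.
\end{proof}

Because Theorem~\ref{thm:tree} accounts for every equilibrium, it has several further consequences.

\begin{corollary}\label{cor:count}
For each of the two classes of games in Theorem~\ref{thm:tree}, deciding whether there is a second equilibrium is NP-complete, even if one equilibrium is supplied. Counting equilibria is \#P-hard. It is NP-hard to distinguish games whose best equilibrium has total payoff $0$ from games whose best equilibrium has total payoff $1$.
\end{corollary}
\begin{proof}
In a polymatrix game, guess the supports of two equilibria and a coordinate in which the first exceeds the second. A linear program checks the guess, so the problem is in NP.

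Counting solutions of \textsc{Subset Sum} is \#P-hard: the usual encoding of sets as integers turns the perfect matchings of a graph bijectively into solutions, and counting perfect matchings is \#P-hard \citep{Val79}.

For the last statement we use the notation of Appendix~\ref{app:tree}. Every agent earns $0$ in every equilibrium. The variable $r'$ is $0$ in the equilibrium that always exists and $1$ in all others. Pay the owner of $t'$ an additional amount $r'$, whatever action it takes. The graph, the payoff bound and the equilibria are unchanged, and the total equilibrium payoff becomes $r'$.
\end{proof}

BSK deduced NP-hardness for MAIDs of family size six. Our games give smaller families and, in the first case below, a clique tree of constant width.

\begin{corollary}\label{cor:maid}
Deciding whether a MAID with binary decisions has more than one equilibrium is NP-hard with family size three, even if there is a clique tree with at most three variables per clique. With family size four it is \ER-hard.
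\end{corollary}
\begin{proof}
In the game of Theorem~\ref{thm:tree}(a), make each pairwise payoff term a utility node. The moral graph is the tree with triangles attached along its edges, and has treewidth two. In the two-action game of Appendix~\ref{app:er}, only the advantages $\varphi(y,z)-g$ involve three other agents. Use one utility node for $\varphi(y,z)$ and one for $-g$. Then every utility node has at most three parents.
\end{proof}

\section{Exploiting Structure}
\label{sec:struct}
We now prove the upper bounds. Agents with only one action can be substituted into the payoff tables of the others, so we assume there are none. No nondegeneracy assumption is made.

\subsection{Games with Family Size Two}
When each agent has at most one parent, fixing the sets of actions in play separates the equilibrium conditions into one linear system per agent.

\begin{theorem}\label{thm:two}
For fixed $k$, $\Multi(2,k)$ is in P.
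\end{theorem}
\begin{proof}
The directed cycles are disjoint, and an agent on a cycle has no parent outside it. Order the remaining agents so that each follows its parent, if it has one. Any equilibria of the cycles extend to the whole game by choosing best responses in this order. Hence the equilibrium is unique exactly when each cycle has a unique equilibrium and no tie between best responses occurs in the extension.

Consider a cycle $1\to2\to\dots\to\ell\to1$, with indices modulo $\ell$. For nonempty $S\subseteq A_i$ and $S'\subseteq A_{i+1}$, let $P_i(S,S')$ be the polytope of strategies of $i$, supported within $S$, against which all actions of $S'$ are best responses for $i+1$. The equilibrium set of the cycle is
\[
\bigcup_{S_1,\dots,S_\ell}\ \prod_{i=1}^{\ell}P_i(S_i,S_{i+1}).
\]
There are at most $\ell4^k$ polytopes, and linear programming identifies the nonempty ones. Reachability in the layered graph with vertices $(i,S)$ then identifies those that occur in a nonempty product. The equilibrium is unique exactly when, for each $i$, all such polytopes are the same single point. Linear programming tests this and finds the point.
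\end{proof}

\subsection{Two-Action Games with Family Size Three}
Here the equilibrium set can be infinite, and its points can be irrational. It is compact and nonempty, however, so it has a lexicographically first and a lexicographically last point. These differ exactly when the equilibrium is not unique. We show that both have short descriptions.

\subsubsection{Candidate Strategies}
Each advantage has the form
\[
\Delta_n=\alpha x_ux_v+\beta x_u+\gamma x_v+\delta ,
\]
where some terms are absent if $n$ has fewer than two parents. If $\alpha\delta=\beta\gamma$, it is a product of univariate polynomials of degree at most one. Otherwise we call it a \emph{link} between $u$ and $v$. A link vanishes exactly on the graph of the invertible fractional-linear map
\[
x_v=-\frac{\beta x_u+\delta}{\alpha x_u+\gamma}.
\]
The links form a multigraph on $N$. Composing these maps and their inverses \emph{transports} values along its paths. Two parallel links count as a cycle.

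A \emph{seed} at $u$ is any of the following real numbers:
\begin{enumerate}
\item $0$ or $1$;
\item the root of a degree-one factor, in the variable $x_u$, of a nonzero advantage that is not a link;
\item a fixed point of the transport map around a simple cycle starting at $u$, provided this map is not the identity.
\end{enumerate}
A \emph{candidate} for $v$ is a number in $[0,1]$ obtained by transporting a seed to $v$ along a simple path, possibly of length zero.

\begin{lemma}\label{lem:cand}
In the lexicographically first and last equilibria, each $x_v$ is a candidate for $v$.
\end{lemma}
\begin{proof}
Let $x$ be one of these equilibria, and call a link \emph{tight} if it vanishes at $x$. Let $U$ be a connected component, possibly a single vertex, of the multigraph of tight links. It suffices to show that $x_u$ is a seed at $u$ for some $u\in U$.

Suppose not. Transport around a simple cycle of tight links in $U$ fixes the value of $x$ at its starting vertex, so it must be the identity. Choose a spanning tree of $U$, rooted at the first agent $u$ of $U$. Change $x_u$ slightly, transport the new value along the tree, and leave the coordinates outside $U$ unchanged.

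All tight links still vanish, since the fundamental cycles give the identity. Any other nonzero polynomial among $x_n$, $1-x_n$, $\Delta_n$ that vanishes at $x$ has a vanishing univariate factor. The variable of that factor takes a seed value, so it lies outside $U$, and the polynomial still vanishes. The remaining polynomials keep their signs by continuity. By~\eqref{eq:ne}, the new point is an equilibrium. Since $x_u$ can move in either direction without affecting earlier coordinates, $x$ is neither first nor last, a contradiction.
\end{proof}

\subsubsection{Computational Complexity}
The \emph{incidence graph} of a two-action game is the bipartite graph that joins the variable $x_u$ to the polynomial $\Delta_n$ whenever $u$ is a parent of $n$. The next lemma holds for every family size.

\begin{lemma}\label{lem:inc}
If the skeleton is a forest, so is the incidence graph.
\end{lemma}
\begin{proof}
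A cycle $x_{u_1},\Delta_{n_1},\dots,x_{u_\ell},\Delta_{n_\ell}$, with $\ell\ge2$, gives a closed walk $u_1,n_1,\dots,u_\ell,n_\ell$ in the skeleton. The $u_i$ are distinct, the $n_i$ are distinct, and the two groups lie on opposite sides of a bipartition of the forest. The walk would therefore be a cycle.
\end{proof}

\begin{theorem}\label{thm:three}
$\Multi(3,2)$ is in NP. It is in P if the skeleton is a forest or has maximum degree two.
\end{theorem}
\begin{proof}
Transport along a simple path or cycle is described by a product of at most $|N|$ rational $2\times2$ matrices. Every candidate is thus a rational or a quadratic irrational with a description of polynomial length. Condition~\eqref{eq:ne} for one agent involves at most three candidates, and a comparison involves two. Each is an existential sentence over the reals in a fixed number of variables, and such sentences are decidable in polynomial time \citep{Ren92}. By Lemma~\ref{lem:cand}, two distinct equilibria made of candidates serve as a certificate.

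If the skeleton is a forest, then the link multigraph is a forest by Lemma~\ref{lem:inc}. If the skeleton has maximum degree two, then each agent has at most two children, so the link multigraph has maximum degree two. In both cases there are polynomially many simple paths and cycles, and we can list all candidates.

For each $n$, list the assignments of candidates to $\Fam_n$ that satisfy~\eqref{eq:ne} for $n$. The variable $x_u$ occurs only in the lists of $u$ and its children. So equilibria made of candidates correspond bijectively to choices of one entry per list that agree across every edge of the skeleton. Dynamic programming counts these choices on a tree. On a cycle, we first enumerate the entry of one agent. The answer is yes exactly when the total count is at least two.
\end{proof}

\subsection{Two-Action Games on Forests}
With three parents, an indifference condition can express addition or multiplication, and the preceding argument no longer applies. On a forest, rational certificates exist nevertheless. The proof bounds the sizes of the numbers in an interval computation like that of \citet{KLS01}.

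\begin{theorem}\label{thm:forestnp}
For every $d$, $\Multi(d,2)$ on forests is in NP.
\end{theorem}
\begin{proof}
Scale each $\Delta_n$ to have integer coefficients. Let $B_n$ be one plus the sum of their absolute values, and let $B=\prod_nB_n$. We use the following estimate. If all variables of $\Delta_n$ but one are fixed at rationals in $[0,1]$, and the resulting affine function is not constant, then its root has denominator at most $B_n$ times the product of the denominators of the fixed values.

An equilibrium $x$ defines a system in variables $y$, with one domain and one constraint per agent:
\[
\begin{array}{lll}
y_n\in\{0\}, & \Delta_n(y)\le0 & \text{if }x_n=0,\\
y_n\in\{1\}, & \Delta_n(y)\ge0 & \text{if }x_n=1,\\
y_n\in[0,1], & \Delta_n(y)=0 & \text{otherwise.}
\end{array}
\]
The point $x$ is a solution, and every solution is an equilibrium. We show that, for any agent $v$, the minimum and maximum of $y_v$ are attained by rational solutions of polynomial size. This suffices: given equilibria with $x_v<x'_v$, minimize $y_v$ in the system of $x$ and maximize it in the system of $x'$.

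Discard constraints without variables. Root each tree of the incidence forest at a variable, with $y_v$ among the roots. Let $X_u$ be the set of values of $y_u$ that extend to a solution of the subtree below it, and let $B(u)$ be the product of the $B_n$ over the constraints in that subtree. We claim that $X_u$ is a finite union of closed intervals, possibly points, whose endpoints are rationals with denominators at most $B(u)$.

This is clear at a leaf. For a constraint directly below $y_u$, choose one interval for each variable directly below the constraint, obtaining a box $Q$. For fixed $y_u$, multilinearity shows that the range of $\Delta_n$ on $Q$ is the interval spanned by its values at the corners. Satisfiability on $Q$ is therefore described by unions and intersections of weak affine inequalities in $y_u$, obtained by substituting corners. By the estimate, their boundary points have denominators at most $B(u)$. Take the union over boxes, and then intersect over the constraints directly below $y_u$ and with its domain. This proves the claim.

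Now give each root the smallest or largest value in its set, and proceed downward. Given $y_u\in X_u$ and a constraint directly below it, choose a box on which the constraint is satisfiable. If a corner satisfies it, use that corner. Otherwise the constraint is an equation with corner values of both signs. Some edge of the box then has a sign change, and we use the zero on that edge. The new values have denominators at most $B$ times that of $y_u$. All denominators in the resulting solution are therefore at most $B^{|N|}$.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:disc}
\subsection{Related Work on General Graphs}
NP-hardness of detecting a second equilibrium in two-agent games is due to \citet{GZ89}. \citet{CS08} gave a reduction with one default equilibrium and one further equilibrium per solution, and deduced \#P-hardness of counting. BSK used a default equilibrium in graphical games, and all our reductions follow this pattern. \citet{SV12} studied payoff guarantees in graphical games of small degree. \citet{DFS17} proved NP-completeness of several questions about approximate equilibria, including the existence of two distant well-supported ones in planar degree-three polymatrix games with four actions.

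The \ER-completeness results of \citet{GMVY15} and \citet{BM16} have few agents and many actions. \citet{Datta03} showed that two-action games with many agents can represent arbitrary real varieties by their fully mixed equilibria. The two-agent arithmetic gate in Appendix~\ref{app:er} is the standard one of \citet{DGP09}. \citet{GGH26} also keep such gates away from their truncation points to preserve the number of solutions; their subject is finding an equilibrium that is promised to be unique. \citet{Stade25} obtained NP membership for a geometric problem through continuous constraints in two variables, and the first part of Theorem~\ref{thm:three} rests on the same feature.

\subsection{Related Work on Trees}
\citet{KLS01} represented all equilibria of a two-action tree game by unions of rectangles, and gave a polynomial-time approximation scheme for bounded degree. \citet{EGG06} showed that this representation has polynomial size on paths, which already settles uniqueness for two-action paths. They also found an equilibrium on cycles in polynomial time. Our transport of candidates is a variant of their propagation of event points.

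\citet{EGG07} find an exact equilibrium with total payoff within $\epsilon$ of the best, in time polynomial in $|N|$, $1/\epsilon$ and the largest payoff, on bounded-degree trees whose representation has polynomial size. Corollary~\ref{cor:count} shows that this last hypothesis cannot be removed unless $\mathrm{P}=\mathrm{NP}$.

Letting one agent hold a whole layer of a narrow computation is an idea of \citet{DFS20}, which we use in Theorem~\ref{thm:tree}(b). Their theorem concerns finding a first equilibrium, and is not implied by ours. Outside game theory, \citet{DK26} recently proved a comparable result at small width: box-constrained quadratic programming is strongly NP-hard at treewidth two.

\subsection{Conclusion and Further Work}
The pairs $(4,2)$ and $(3,3)$ mark a threshold in two senses. They are where uniqueness becomes \ER-complete to refute on general graphs, and where it becomes NP-hard to refute on trees. In particular, the small cliques that make each step of the BSK continuation method cheap do not make it easy to tell whether another equilibrium remains.

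The classification on general graphs is complete. On forests one gap remains: for $k\ge3$ and payoffs that are not polymatrix, we prove only that the problem is NP-hard and in \ER. We also leave open two-action games on caterpillars, which lie between paths and the trees of Theorem~\ref{thm:tree}(a). Finally, our tree reduction uses exact ties and exponentially small differences between probabilities, and makes no claim about approximate equilibria.

\appendix
\section{Table of Notation}
\label{app:not}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|l|}{\emph{Games}}\\ \hline
$N$, $A_n$, $G_n$ & agents; actions and payoff function of agent $n$\\
$\Fam_n$ & agent $n$ together with its parents\\
$d$, $k$ & bounds on family size and on actions per agent\\
$x_n$, $\Delta_n$ & probability and advantage of action $1$ for a two-action agent\\ \hline
\multicolumn{2}{|l|}{\emph{The reduction for trees and paths}}\\ \hline
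$a_i$, $\bar a$ & normalized items and their total\\
$s_j$, $p_j$ & running sum and control signal at stage $j$\\
$c_j$, $q_j$ & local variables at stage $j$\\
$S_j$, $C_j$ & target values for $s_j$ and $c_j$\\
$r,r',t,t'$ & variables that test the final sum\\ \hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:tree}}
\label{app:tree}
We build one system of variables and affine forms, and read it as a game in two ways.

Let $h$ be least with $2^h>\sum_{i=1}^\nu\alpha_i$. Put $\alpha_0=2^h-\tau$ and $a_i=\alpha_i/2^h$ for $0\le i\le\nu$. Then
\[
0<a_i<1,\qquad 1<\bar a<2,\quad\text{where }\bar a=\sum_{i=0}^{\nu}a_i .
\]
Call $J\subseteq\{0,\dots,\nu\}$ \emph{exact} if $\sum_{i\in J}a_i=1$. Every exact set contains $0$, and deleting $0$ gives a bijection with the $K$ solutions. The \emph{full} set $\{0,\dots,\nu\}$ is not exact.

\paragraph{Variables.}
Write $a_i$ in binary as $0.b_\ell\cdots b_2b_1$ with $b_1=1$. The \emph{block} of item $i$ consists of $\ell$ \emph{digit stages}, labeled $b_1,\dots,b_\ell$ in this order, followed by one \emph{choice stage} and one \emph{adding stage}. Concatenate the blocks and number the stages $1,\dots,m$. Stage $j$ has four variables $p_j,q_j,s_j,c_j$, and there are four final variables $r,r',t,t'$. We arrange them in a sequence of \emph{layers}:
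\[
\{p_1,q_1\},\ \{s_1,c_1\},\ \dots,\ \{p_m,q_m\},\ \{s_m,c_m\},\ \{r,r'\},\ \{t,t'\}.
\]
We use the abbreviations $s_0=1$, $p_{m+1}=r+r'$, and
\[
S_j=\begin{cases}s_{j-1}+c_{j-1}&\text{adding stage},\\ s_{j-1}&\text{other stages},\end{cases}
\qquad
C_j=\begin{cases}1/2&\text{first stage of a block},\\ (c_{j-1}+b)/2&\text{later digit stage, label }b,\\ c_{j-1}&\text{choice stage}.\end{cases}
\]
If $c_j=C_j$ at all digit stages of block $i$, then the last of these values is $a_i$.

\paragraph{Forms.}
Each variable $z$ has an affine form $\Delta_z$. At every stage,
\[
\Delta_{p_j}=s_j-S_j,\qquad \Delta_{s_j}=1+\tfrac12p_{j+1}-p_j .
\]
The other two forms depend on the type of the stage:
\[
\begin{array}{l|l|l}
 & \Delta_{q_j} & \Delta_{c_j}\\ \hline
\text{digit} & 2(c_j-C_j) & 1-q_j\\
\text{choice} & 2(c_j-C_j) & 3-p_{j+1}-q_{j+1}-q_j\\
\text{adding} & -c_{j-1}-c_j & q_j-1
\end{array}
\]
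For the final variables,
\[
\Delta_r=s_m-2-t,\qquad \Delta_{r'}=2-s_m-t',\qquad \Delta_t=r-1,\qquad \Delta_{t'}=r'-1 .
\]
Each $\Delta_z$ involves only variables in the layers immediately before and after that of $z$.

\paragraph{The two games.}
In the \emph{tree game}, each variable is owned by a separate agent. In the \emph{path game}, each layer is owned by one agent. In both, an agent has an \emph{idle} action with payoff $0$, and one action for each variable it owns. The value of $z$ is ten times the probability of its action. That action pays $\Delta_z$, evaluated with each variable equal to $10$ if its action is played and to $0$ otherwise.

Since the forms are affine, both games are polymatrix, and the expected payoff of action $z$ is $\Delta_z$ at the current values. By inspection, all payoffs are integers between $-27$ and $20$. The path game has three actions per agent, and its skeleton is a path.

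The skeleton of the tree game consists of a spine $p_1,s_1,\dots,p_m,s_m$ and some attached paths. Each block gives a path $q_j,c_j,q_{j+1},c_{j+1},\dots$ through its own stages. This path is attached by a single edge, from the $c$-variable of its choice stage to the $p$-variable of its adding stage. The paths $r,t$ and $r',t'$ are attached to $s_m$ at $r$ and $r'$. The result is a tree of maximum degree three. Deleting the spine leaves paths, so its pathwidth is at most two.

\paragraph{Analysis.}
Call a layer \emph{slack} if its two variables sum to less than $10$. Every equilibrium of either game has the following properties.
\begin{enumerate}
\item[(E1)] If $z>0$, then $\Delta_z\ge0$.
\item[(E2)] If the layer of $z$ is slack, then $\Delta_z\le0$.
\item[(E3)] If $\{z,z'\}$ is a layer and $\Delta_z>0\ge\Delta_{z'}$, then $z=10$.
\end{enumerate}
For (E1), compare with the idle action. In (E2), the owner of $z$ has the idle action in its support. In (E3), action $z$ is its owner's only best response.

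\begin{claim}\label{clm:slack}
In any equilibrium of either game, all layers are slack, and $s_j=S_j\in[1,3)$ for every $j$. Moreover, $c_j=C_j$ at digit stages, $c_j\le C_j=a_i$ at the choice stage of item $i$, and $c_j=0$ at adding stages.
\end{claim}
\begin{proof}
We start with the final layers. If $t>0$, then (E1) gives $r\ge1$, and a second use of (E1) gives $t\le s_m-2\le8$. Similarly, $t'>0$ implies $t'\le2-s_m\le2$. The two cannot both be positive, so $\{t,t'\}$ is slack. By (E2), $r,r'\le1$, so $\{r,r'\}$ is slack too. In particular, $0\le p_{j+1}\le10$ for all $j\le m$.

We treat the stages by induction on $j$. By the hypothesis for earlier stages, $S_j$ is $1$ plus the sum of the $c$-variables at earlier choice stages. Hence $1\le S_j\le1+\bar a<3$. If $p_j>0$, then (E1) gives $s_j\ge S_j>0$, and then $p_j\le1+p_{j+1}/2$. So in all cases
\begin{equation}\label{eq:six}
p_j\le6 .
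\end{equation}

Suppose $j$ is a digit or choice stage. The hypothesis gives $0<C_j<1$, with $C_j=a_i$ at the choice stage of item $i$. If $q_j>0$, then (E1) gives $c_j\ge C_j>0$, and then $q_j\le3$. Thus $p_j+q_j\le9$, and $\{p_j,q_j\}$ is slack. By (E2), $s_j\le S_j<3$ and $c_j\le C_j<1$, so $\{s_j,c_j\}$ is slack. At a digit stage, (E2) now gives $q_j\ge1$, and (E1) gives $c_j\ge C_j$, so $c_j=C_j$.

Suppose $j$ is an adding stage. If $c_j>0$, then (E1) gives $q_j\ge1$, although $\Delta_{q_j}\le-c_j<0$. This contradicts (E1), so $c_j=0$. If $s_j>S_j$, then $\Delta_{p_j}>0\ge\Delta_{q_j}$, and (E3) contradicts~\eqref{eq:six}. So $s_j\le S_j<3$, and $\{s_j,c_j\}$ is slack. By (E2), $q_j\le1$, so $\{p_j,q_j\}$ is slack as well.

In both cases, (E2) for $s_j$ gives $p_j\ge1$, and (E1) gives $s_j\ge S_j$. Hence $s_j=S_j$.
\end{proof}

It follows that every equilibrium satisfies, for all variables $z$,
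\begin{equation}\label{eq:lcp}
z\ge0,\qquad \Delta_z\le0,\qquad z\,\Delta_z=0 .
\end{equation}
Conversely, a solution of~\eqref{eq:lcp} with slack layers is an equilibrium of both games: every action in use pays $0$, and no action pays more.

For an equilibrium, let $J$ be the set of items whose choice stage has $c_j>0$.

\begin{claim}\label{clm:J}
The set $J$ is exact or full, and it determines the equilibrium.
\end{claim}
\begin{proof}
Since $s_j>0$, we have $\Delta_{s_j}=0$, that is,
\begin{equation}\label{eq:signal}
2-p_j=\tfrac12(2-p_{j+1})\qquad(1\le j\le m).
\end{equation}
Recall that $p_{m+1}=r+r'$ and $r,r'\le1$. So every $p_j$ is at most $2$, and equality for any $j$ forces $r=r'=1$.

Let $j$ be the choice stage of item $i$. If $c_j>0$, then $\Delta_{q_{j+1}}<0$, so $q_{j+1}=0$. Now $\Delta_{c_j}=0$ gives $q_j=3-p_{j+1}\ge1$, and $\Delta_{q_j}=0$ gives $c_j=a_i$. If instead $c_j=0$, then $\Delta_{q_j}=-2a_i<0$, so $q_j=0$. Now $\Delta_{c_j}\le0$ gives $p_{j+1}+q_{j+1}\ge3$, while $\Delta_{c_{j+1}}\le0$ gives $q_{j+1}\le1$. This forces $p_{j+1}=2$ and $q_{j+1}=1$. In summary,
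\begin{equation}\label{eq:item}
(q_j,c_j,q_{j+1},c_{j+1})=
\begin{cases}(3-p_{j+1},\,a_i,\,0,\,0)&i\in J,\\ (0,\,0,\,1,\,0)&i\notin J,\end{cases}
\end{equation}
and the second case implies $r=r'=1$. By Claim~\ref{clm:slack}, $s_m=1+\sum_{i\in J}a_i$.

If $J$ is not full, then $r=r'=1$, so $t=s_m-2$ and $t'=2-s_m$. Both are nonnegative, so $s_m=2$ and $J$ is exact. If $J$ is full, then $s_m=1+\bar a>2$. Here $\Delta_{r'}<0$ gives $r'=0$, and then $t'=0$. Also $\Delta_r\le0$ gives $t>0$, so $r=1$ and $t=\bar a-1$. Thus
\begin{equation}\label{eq:end}
(r,r',t,t')=
\begin{cases}(1,\,1,\,0,\,0)&J\text{ exact},\\ (1,\,0,\,\bar a-1,\,0)&J\text{ full}.\end{cases}
\end{equation}
At digit stages $c_j=C_j>0$, so $q_j=1$. Together with $s_j=S_j$ and \eqref{eq:signal}--\eqref{eq:end}, this determines every variable from $J$.
\end{proof}

It remains to show that each exact or full $J$ occurs. Define the variables by the formulas just obtained. They all lie in $[0,3]$, so all layers are slack. The forms $\Delta_{p_j}$ and $\Delta_{s_j}$ vanish, as do $\Delta_{q_j}$ and $\Delta_{c_j}$ at digit stages.

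The forms of the four variables in~\eqref{eq:item} equal $(0,0,-a_i,-1)$ if $i\in J$. If $i\notin J$, then $J$ is exact, so $p_{j+1}=2$, and they equal $(-2a_i,0,0,0)$. The forms of the four variables in~\eqref{eq:end} all vanish if $J$ is exact, and equal $(0,1-\bar a,0,-1)$ if $J$ is full. So~\eqref{eq:lcp} holds in every case.

Each game therefore has exactly $K+1$ equilibria, and the formulas for the full set give one of them in polynomial time. \qed

\section{Proof of Theorem~\ref{thm:er}}
\label{app:er}
It is \ER-hard to decide whether given integer polynomials of degree at most two have a common zero in the unit ball \citep[Lemma~3.9]{Sch13}. Given such polynomials $f_i$ in $\xi_1,\dots,\xi_{\nu-1}$, where $\nu\ge2$, put
\[
F=\sum_i f_i^2+(\xi_1^2+\dots+\xi_\nu^2-1)^2 .
\]
Then $F\ge0$ and $F(-1,\dots,-1)>0$. The instance is positive exactly when $F$ has a zero in $[-1,1]^\nu$.

\paragraph{A bounded circuit.}
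We first build an acyclic circuit on inputs $\xi_1,\dots,\xi_\nu$ with these properties. Each gate applies a rational multilinear polynomial $\varphi$ to at most two distinct earlier nodes, and $|\varphi|\le1/2$ whenever its arguments are in $[-1,1]$. Each input feeds one gate, and each gate feeds at most two. There are distinct output gates $o_1,\dots,o_\nu$, feeding no gate, each computing a positive multiple of $F$.

To do this, expand $F$ into its polynomially many monomials of degree at most four. Binary trees of gates $y/2$ supply a separate scaled copy of an input for each of its occurrences. Gates $yz/2$ form each monomial, up to a known power of two. Pass each result through a gate $\theta y$, use a constant gate for the constant term, and combine them by a binary tree of gates $(y+z)/4$. For a sufficiently small rational $\lambda>0$ of polynomial size, the coefficients $\theta$ and the constant can be chosen in $[-1/2,1/2]$ so that the result is $\lambda F$. A last tree of gates $y/2$ produces the outputs.

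\paragraph{Two actions and degree three.}
In this appendix, a two-action agent has actions $\pm1$, and its name also denotes its expected action. Action $-1$ pays $0$, and action $+1$ pays a multilinear advantage $\Delta$. Create one agent for each input, and two agents $g,\hat g$ for each gate. For a gate with polynomial $\varphi$ and arguments $y,z$ (or fewer), and for each input, set
\[
\Delta_g=\hat g,\qquad \Delta_{\hat g}=\varphi(y,z)-g,\qquad \Delta_{\xi_i}=-o_i .
\]
Agent $\hat g$ is adjacent to $g$ and at most two arguments. Agent $g$ is adjacent to $\hat g$ and at most two agents that read it. An input has two neighbors. So the maximum degree is at most three.

Consider an equilibrium. If $g<\varphi(y,z)$, then $\hat g=1$, and hence $g=1$, contradicting $\varphi\le1/2$. The case $g>\varphi(y,z)$ is symmetric. Thus $g=\varphi(y,z)$, and since $g$ is fully mixed, $\hat g=0$. Conversely, these values make both agents indifferent. The inputs therefore determine all other strategies, and each $o_i$ is a positive multiple of $F(\xi)$.

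If $F(\xi)=0$, all inputs are indifferent. If $F(\xi)>0$, they are best responding exactly when they all equal $-1$. The equilibria thus correspond bijectively to the point $(-1,\dots,-1)$ together with the zeros of $F$ in $[-1,1]^\nu$. This proves the first statement.

\paragraph{Three actions and family size three.}
Only the agents $\hat g$ of gates with two arguments have three parents. For each such gate, we store $y$ and $g$ together in a new agent $W$ with actions $0,1,2$. Let $\pi_1,\pi_2$ be the probabilities of its actions $1,2$. Add two-action agents $h_1,h_2$, let the actions of $W$ pay $0,h_1,h_2$ respectively, and set
\[
\Delta_{h_1}=y+2-8\pi_1,\qquad \Delta_{h_2}=g+2-8\pi_2 .
\]

\begin{claim}\label{clm:pair}
For any $y,g\in[-1,1]$, the agents $W,h_1,h_2$ are all best responding if and only if $8\pi_1=y+2$, $8\pi_2=g+2$ and $h_1=h_2=0$.
\end{claim}
\begin{proof}
These values make all three agents indifferent. Conversely, suppose they are best responding. If $\Delta_{h_i}<0$, then $h_i=-1$, so $\pi_i=0$ and $\Delta_{h_i}\ge1$, a contradiction. Hence $\Delta_{h_i}\ge0$ and $\pi_i\le3/8$ for $i=1,2$. Action $0$ is therefore in the support of $W$, so $h_i\le0$. Agent $h_i$ then uses action $-1$, so $\Delta_{h_i}\le0$. This gives the two equations. They imply $\pi_i\ge1/8$, so $W$ is fully mixed and $h_i=0$.
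\end{proof}

Now replace the advantage of $\hat g$ by
\[
\Delta_{\hat g}=\varphi(8\pi_1-2,\,z)-(8\pi_2-2).
\]
This expression is affine in $(\pi_1,\pi_2)$ for fixed $z$, and affine in $z$ for fixed $(\pi_1,\pi_2)$. It is therefore the expectation of a payoff table with parents $W$ and $z$. Every agent now has at most two parents. By Claim~\ref{clm:pair}, the new advantage equals the old one whenever the new agents are best responding, and their strategies are determined by the old ones. The equilibria of the two games are thus in bijection. \qed

\section{Proof of Theorem~\ref{thm:np}}
\label{app:np}
Take a 3SAT formula that is not satisfied by the all-false assignment; this restriction preserves NP-hardness. Write it as a circuit of binary AND and OR gates over its literals, with output $o$. Create a two-action agent for each variable, literal and gate, with these advantages:
\[
\begin{array}{ll}
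\text{variable }y: & x_o-1,\\
\text{positive literal of }y: & x_y-2/3,\\
\text{negative literal of }y: & 1/3-x_y,\\
\text{OR of }u,v: & x_u+x_v-1/2,\\
\text{AND of }u,v: & x_u+x_v-3/2 .
\end{array}
\]
The game is polymatrix, and each agent has at most two parents.

If the variable agents are pure, the other agents are forced to evaluate the circuit. So the all-false assignment gives an equilibrium, with $x_o=0$. It is the only equilibrium with $x_o<1$, since that inequality forces every variable agent to play $0$. Every satisfying assignment gives another equilibrium, because $x_o=1$ makes the variable agents indifferent.

Conversely, take an equilibrium with $x_o=1$, and declare $y$ true when $x_y>1/2$. By~\eqref{eq:ne}, a literal agent with $x>0$ is true under this assignment. An OR agent with $x>0$ has an input with $x>0$, and an AND agent with $x>0$ has both inputs positive. By induction, every gate with $x>0$ is true, and in particular the output is. \qed

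\end{document}
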